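# When a Sample of Subgraphs Beats the Full Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Subgraph Aggregation Networks represent a graph by a bag of subgraphs, and reduce their cost by sampling the bag. We ask whether a sample can be *more* expressive than the bag it is drawn from. It cannot if the subgraphs are processed independently. If they share information, we prove that it can, and we determine when a single sample of edge-deleted subgraphs suffices to identify a graph. At any fixed sampling rate $p\le 1/2$, the sharp minimum-degree threshold is $\frac13\log_{1/(1-p)}n$. The full bag fails even at minimum degree $n-O(1)$. With no assumption on degrees, the distribution of the output is a complete graph invariant. Our method also gives a general result on random graphs with independent edges: three rounds of the Weisfeiler–Leman test separate all nodes once every neighborhood has collision entropy $(2+\varepsilon)\ln n$. Both the constant and the number of rounds are optimal.

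## 1 Introduction

Message-passing networks are limited by the Weisfeiler–Leman (WL) test. The ESAN framework of Bevilacqua et al. (2022) passes this limit by encoding a bag of subgraphs, such as all graphs obtained by deleting one edge. The subgraphs are either refined independently (the DS-WL test) or allowed to exchange information (the DSS-WL test).

Since bags are large, ESAN also has a stochastic version that keeps a random 5%, 20% or 50% of the subgraphs. Its authors observed that this version sometimes outperforms the full one, and left its theory open. Sampling is usually viewed as a cheap approximation to the full bag. We consider the opposite possibility: **can a random sample be more expressive than the full bag, and if so, on which graphs?**

**Our approach.** When subgraphs share information, a node can tell which of its edges belong to the sample. The full bag says the same thing about every edge, whereas a sample marks a random subgraph of the input. DSS-WL then runs the WL test on this subgraph. The marks are anonymous bits and the input is arbitrary, so it is not clear how much symmetry they break. Our main technical result shows that, at logarithmic minimum degree, two nodes keep the same color only if their sampled neighborhoods are almost the same *set*.

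**Main contributions.** We prove: (1) a sharp threshold for identifying a graph from one sample; (2) an optimal three-round theorem for WL on random graphs with independent edges, which strengthens results of Gaudio et al. (2022) and Anastos et al. (2024); (3) completeness of the output distribution on all graphs with an edge.

## 2 Stochastic subgraph aggregation

**Setup.** A graph $G=(V,E)$ is finite, simple and unlabeled, with $n$ nodes, $m$ edges and minimum degree $\delta(G)$. We write $\chi^t_X(v)$ for the WL color of $v$ in a graph $X$ after $t$ rounds. Thus $\chi^1$ is the degree and $\chi^2$ is the multiset of the neighbors' degrees. A coloring is *equitable* if the color of a node determines the multiset of its neighbors' colors. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the graphs considered.

### 2.1 DSS-WL on a sampled bag

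A set $R\subseteq E$ defines the bag of all $G-e$ with $e\in R$. We also regard $R$ as a graph on $V$. Starting from a constant color, DSS-WL computes

$$c^{t+1}_{v,e}=\mathrm{HASH}\big(c^t_{v,e},\ \{\!\{c^t_{w,e}:w\in N_{G-e}(v)\}\!\},\ C^t_v,\ \{\!\{C^t_w:w\in N_G(v)\}\!\}\big).$$

Here HASH is injective and $C^t_v=\{\!\{c^t_{v,e}:e\in R\}\!\}$ is the *shared color* of $v$. The output of round $t$ is the multiset, over $e\in R$, of the *subgraph colors* $\{\!\{c^t_{v,e}:v\in V\}\!\}$. DS-WL omits the last two arguments of HASH.

We write $c_{v,e}$, $C_v$ and $\mathrm{DSS}(G,R)$ for the sequences of colors and outputs over all rounds. The empty bag has a special output. We say that $R$ **identifies** $G$ if $\mathrm{DSS}(G',R')=\mathrm{DSS}(G,R)$ implies $G'\cong G$, for every graph $G'$ and every $R'\subseteq E(G')$.

**Sampling.** A *sample at rate $p$* contains each edge independently with probability $p$. ESAN instead draws a uniform subset of prescribed size. Theorem 1 and Corollary 1(1) also hold in that model (Appendix C.4).

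### 2.2 Related work

**Subgraph networks.** The standard full bags are bounded by fixed levels of the WL hierarchy (Frasca et al., 2022; Qian et al., 2022). Bevilacqua et al. (2024) show that random selection can need more subgraphs than learned selection.

**Random features.** Random node identifiers give universality (Abboud et al., 2021). For a fixed palette of random node colors, Nerem et al. (2026) construct pairs on which one trial beats $k$-WL, and pairs that need exponentially many trials. Our results need no added features and cover all graphs above a degree threshold.

**WL on random graphs.** WL separates all nodes of $G(n,1/2)$ w.h.p. (Babai et al., 1980). Gaudio et al. (2022) show that depth three suffices for $G(n,p)$ when $(1+\varepsilon)\ln n/n\le p\le1/2$. They also treat $G_0\triangle G(n,p)$ for locally sparse $G_0$ and $np=\omega(\log^2n)$, and conjecture that both restrictions can be relaxed. Anastos et al. (2024, Theorem 1.2) allow every $G_0$ and $(1+\varepsilon)\ln n/n\le p\le 1/2$. Their theorem concerns the stable coloring and perturbs every pair of nodes. A sample is random only on the edges of the input, so these results do not apply to it.

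## 3 Theoretical analysis

We first locate the source of the extra power. We then study a single sample, and finally the output distribution. All proofs are in the appendices.

### 3.1 Information sharing matters

**Proposition 1 (Two limitations).**
1. If DS-WL does not distinguish two graphs on their full bags, then its sampled outputs on them have the same distribution.
2. There are arbitrarily large non-isomorphic pairs of minimum degree $n-O(1)$ that DSS-WL does not distinguish on their full bags.

Sampling and sharing together escape both limitations, for the following reason.

**Lemma 1 (Sharing reveals the sample).** Let $R\neq\emptyset$. The color $c^{t+2}_{v,e}$ determines whether $v$ is an end of $e$ and, if so, the color $C^t$ of the other end. Consequently, $C^{2t}_v$ determines $\chi^t_R(v)$, and $C$ is equitable for both $G$ and $R$.

Here and below, "determines" refers to a rule that is the same for all inputs.

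### 3.2 The expressive power of one sample

**Theorem 1 (Sharp threshold for identification).** Fix $p\in(0,1/2]$ and $\varepsilon>0$, and put $\kappa=-\ln(1-p)$.
1. If $\kappa\,\delta(G)\ge(\frac13+\varepsilon)\ln n$, then w.h.p. a sample at rate $p$ identifies $G$.
2. If $\kappa\delta\le(\frac13-\varepsilon)\ln n$, then some $n$-node graph of minimum degree at least $\delta$ is w.h.p. not identified.

The constant comes from triangles: if the sample misses all edges touching two triangles, they may be confused with a hexagon. The theorem says that no other obstruction survives to a larger degree.

At a somewhat larger degree, every node gets its own color after a bounded number of rounds. We prove this in a general form. Let $H(p)=-\ln(p^2+(1-p)^2)$ be the collision entropy of a $p$-biased bit.

**Theorem 2 (Three rounds attain the birthday bound).** For every $\eta>0$ there is $h_0$ with the following property. Let $X$ be a random $n$-node graph whose edges appear independently, with arbitrary probabilities $p_{uv}\in[0,1]$. If $h=\min_v\sum_{u\ne v}H(p_{uv})$ is at least $h_0$, then

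$$\Pr[\chi^3_X\text{ is not injective}]\le n^2e^{-(1-\eta)h}.$$

For $X=G_0\triangle G(n,p)$ we have $h\ge2p(1-p)(n-1)$. Theorem 2 therefore gives Theorem 1.2 of Anastos et al. with only three rounds. This is the depth-three statement conjectured by Gaudio et al. for that model. Two rounds do not suffice, since $G(n,2\ln n/n)$ w.h.p. has two nodes with isomorphic 2-neighborhoods (Gaudio et al., 2022, Theorem 1.1).

**Corollary 1 (Unique colors).** Let $p=p(n)\in(0,1/2]$ and fix $\varepsilon>0$.
1. If $\delta(G)H(p)\ge(2+\varepsilon)\ln n$, then w.h.p. $C^6$ is injective and the output of round 7 determines $G$.
2. If $\delta H(p)\le(2-\varepsilon)\ln n$ and $\delta\le n/2$, then w.h.p. two nodes of $K_{\delta,n-\delta}$ never receive different shared colors.

For example, $(\frac12+\varepsilon)n\ln n$ random subgraphs and seven rounds w.h.p. identify any given regular graph of degree $\omega(\log n)$. This includes every connected strongly regular graph, whose degree is at least $\sqrt{n-1}$.

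### 3.3 The expressive power of the output distribution

Below the threshold one sample may fail, but the distribution loses nothing.

**Theorem 3 (Completeness).** Let $0<p<1$, and let $G$ and $G'$ each have at least one edge. If their DSS-WL outputs on samples at rate $p$ have the same distribution, then $G\cong G'$.

The proof uses only the samples that form a spanning tree of maximum total depth. Such a tree is a depth-first search tree, so every other edge joins a node to an ancestor, and colors can usually tell which one.

## 4 Conclusion

With information sharing, sampling the edge-deleted bag adds expressive power. One sample identifies any graph above a sharp logarithmic degree threshold, and the output distribution is complete.

These results concern color refinement rather than training. Theorems 1 and 2 are asymptotic, and the event that separates two graphs in Theorem 3 can be exponentially unlikely. Two questions remain: (1) What is the identification threshold when the rate tends to zero? (2) What replaces minimum degree for the node-deleted and ego-network policies?

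## A Proofs for Section 3.1

*Proof of Proposition 1.* (1) In DS-WL the color of a subgraph does not depend on the rest of the bag. The sampled output is therefore a random sub-multiset of the full output.

(2) On the full bag, "$ab$ is an edge and $c^t_{v,ab}=c$" is expressible in first-order logic with counting and four variables. This follows by induction on $t$: a fourth variable ranges over neighbors, and $C^t_v$ is expressed by requantifying $a$ and $b$. Cai et al. (1992) give non-isomorphic graphs that agree on all sentences of this logic. Add equally many isolated nodes to both and take complements. ∎

*Proof of Lemma 1.* The color $c^{t+1}_{w,e}$ determines $C^t_w$. Hence $c^{t+2}_{v,e}$ determines the multiset of colors $C^t$ on $N_{G-e}(v)$. Through $c^{t+1}_{v,e}$ it also determines this multiset on $N_G(v)$. The difference is $\{\!\{C^t_w\}\!\}$ if $e=vw$, and is empty if $v\notin e$. Collecting the differences over $e\in R$, we see that $C^{t+2}_v$ determines $\{\!\{C^t_w:w\in N_R(v)\}\!\}$. It also determines $C^t_v$, and the remaining claims follow by induction. ∎

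## B Comparing two sets of nodes

Theorems 1 and 2 rest on the following lemma.

**Lemma 2.** Fix $p\in(0,1/2]$ and $K>0$, and let the integer $D$ be sufficiently large. Let $A$ be a graph of minimum degree at least $D$, whose edges we call *free pairs*. Let $X$ be a random graph on a node set containing $V(A)$. Each free pair is an edge of $X$ independently with probability $p$, and all other pairs are fixed arbitrarily. If $S^+,S^-\subseteq V(A)$ are disjoint and have the same size $s\ge\sqrt D$, then

$$\Pr\big[\{\!\{\chi^2_X(w):w\in S^+\}\!\}=\{\!\{\chi^2_X(w):w\in S^-\}\!\}\big]\le e^{-KD}.$$

For large sets we show that degrees already differ, an argument in the spirit of Anastos et al. For small sets we take a union bound over bijections and use degree residues, as Gaudio et al. do for $G(n,p)$. Two things are new. We isolate random bits that leave the relevant degree classes unchanged, so no expansion or sparsity is needed. We also use a modulus of order $\sqrt D$, which makes the two ranges overlap.

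### B.1 Preliminaries

Put $S=S^+\cup S^-$, and let $q$ be the largest even integer at most $\sqrt D$. The *residue* $r(x)$ is $\deg_X(x)$ modulo $q$.

We use the following case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). A sum of $k$ independent bits, with biases in $[p,1-p]$ and coefficients $\pm1$, takes any given value with probability at most $B_0/\sqrt k$, where $B_0=B_0(p)$.

A binomial distribution is unimodal, so the masses of two residue classes differ by at most its largest atom. Hence there is $B_1=B_1(p)\ge1$ such that

$$\Pr[\mathrm{Bin}(k,p)\equiv a \!\!\pmod q]\le B_1/q\qquad\text{for all }a\text{ and all }k\ge D/5.\tag{1}$$

**Lemma 3 (Selection).** In a loopless directed multigraph, let $I$ be a set of nodes of out-degree at least $k$. There is $I'\subseteq I$ with $|I'|\ge|I|/6$ such that each node of $I'$ has at least $k/4$ arcs leaving $I'$.

*Proof.* Keep each node of $I$ independently with probability $1/2$. By Markov's inequality, a kept node sends more than $3/4$ of its arcs to kept nodes with probability at most $2/3$. Discard these nodes. The expected number remaining is at least $|I|/6$. ∎

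### B.2 Proof of Lemma 2 for large sets

For $W\subseteq S$ let $Z_W=\sum_{w\in W}\pm\mathbf e_{r(w)}\in\mathbb Z^q$, with sign $+$ on $S^+$ and $-$ on $S^-$. The event of Lemma 2 implies $Z_S=0$. Put $\gamma=1/(100B_1)$.

**Claim.** Suppose there are $N\ge D^{10}$ free pairs, called *switches*, such that each has an end in $W$ and no node of $W$ lies in two of them. Then $\Pr[Z_W=z]\le N^{-\gamma q/4}$ for every $z$.

*Proof.* Choose an end $w_i\in W$ of each switch $i$. For every other free pair $w_iy$, draw an arc from $i$. It points to the switch containing $y$ if $y\in W$ and there is one, and to an extra sink otherwise. Lemma 3 selects $N'\ge N/6$ switches. Each has at least $D/5$ *private* pairs $w_iy$, where $y$ is not a node of $W$ lying in a selected switch.

First expose all free pairs except the selected switches and their private pairs. Then expose the private pairs. Let $a_i$ be the residue of $w_i$, not counting its switch. Define $b_i$ likewise for the other end if that end is in $W$, and omit all terms involving $b_i$ otherwise. The first exposure fixes the $b_i$. Given it, the $a_i$ are independent and have atoms at most $B_1/q$.

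For a set $J$ of at most $4\gamma q$ residues, $\Pr[a_i\in J\cup\{b_i,b_i+1\}]\le1/16$. So, except with probability $2^q2^{N'}16^{-N'/2}=2^{q-N'}$, the following holds:

$$\text{for every such }J,\text{ fewer than }N'/2\text{ indices have }a_i\in J\cup\{b_i,b_i+1\}.\tag{2}$$

Now $Z_W=z_0+\sum_i\xi_i\mathbf v_i$, where $z_0$ is fixed, $\xi_i$ is the bit of switch $i$, and

$$\mathbf v_i=\pm(\mathbf e_{a_i+1}-\mathbf e_{a_i})\pm(\mathbf e_{b_i+1}-\mathbf e_{b_i}).$$

There are at most $5q^2$ possible vectors. Call one *popular* if it occurs at least $N'/(10q^2)$ times. Popular vectors account for at least half of the indices.

The support of $\mathbf v_i$ contains $a_i$ unless $a_i\in\{b_i,b_i+1\}$. By (2), the popular supports therefore cover more than $4\gamma q$ coordinates. Each support has size at most four, so more than $\gamma q$ popular vectors are linearly independent.

Expose the bits of all other vectors. The equation $Z_W=z$ now prescribes the number of ones among the bits of each of these independent vectors. Hence

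$$\Pr[Z_W=z]\le2^{q-N'}+(10B_0^2q^2/N')^{\gamma q/2}\le N^{-\gamma q/4}.\qquad∎$$

Suppose $s\ge e^{\sqrt D}$, and take a maximal matching of free pairs inside $S$. If it has at least $s^{\gamma/16}$ pairs, the Claim with $W=S$ gives $\Pr[Z_S=0]\le s^{-\gamma^2q/64}$.

Otherwise let $W$ be the set of unmatched nodes of $S$. Then $|W|\ge s$ and $W$ spans no free pair, so any one free pair at each node of $W$ can serve as a switch. The vector $Z_{S\setminus W}$ has at most $(4s^{\gamma/16}+1)^q\le s^{\gamma q/8}$ possible values. Summing the Claim over them gives $\Pr[Z_S=0]\le s^{-\gamma q/8}$.

Since $q\ge\sqrt D/2$, Lemma 2 follows when $s\ge e^{M\sqrt D}$, where $M=\max(1,128K/\gamma^2)$.

### B.3 Proof of Lemma 2 for small sets

Let $\sqrt D\le s<e^{M\sqrt D}$ and put $\theta=2p(1-p)\le1/2$. For each $w\in S^+$ fix a list $L(w)$ of $D$ neighbors in $A$. The $sD$ ordered pairs $(w,y)$ with $y\in L(w)$ are *listed*.

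**Step 1: residues are spread out.** For a small constant $\beta>0$, consider the following event.

*(Spread)* For every $w\in S^+$ and every set $J$ of at most $2\beta q$ residues, fewer than $\theta D/8$ nodes of $L(w)$ have residue in $J$.

Fix $J$ and a set of at least $\theta D/8$ nodes of $L(w)$. Lemma 3 selects at least $\theta D/48$ of them, each with $D/4$ free pairs to unselected nodes. Given the pairs among the selected nodes, their residues are independent and obey (1). So (Spread) fails with probability at most $s2^q2^D(2\beta B_1)^{\theta D/48}$. Choose $\beta$ so that this is at most $e^{-KD}/3$ for large $D$.

**Step 2: bits that preserve labels.** Group the free pairs underlying the listed pairs into *blocks*:

- A pair inside $S$ is an *inner* block.
- At each $y\notin S$, group the listed pairs into *cherries* $\{wy,w'y\}$, leaving at most one *single*.

Expose all free pairs outside the blocks, and the number of edges in each cherry. For each $y\notin S$ this reveals its degree $d_y$ apart from its single.

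Choose $b\in\{0,1\}$ so that $d_y\equiv b\pmod2$ for at least half of the singles. Merge the residues into $q/2$ *labels* $\{2j+b,2j+b+1\}$. Call a block *live* if it is inner, a cherry with exactly one edge, or a single with $d_y\equiv b\pmod 2$. Expose all other blocks.

Each live block now carries an independent bit, which is fair for a cherry and $p$-biased otherwise. The labels of nodes outside $S$ do not depend on these bits.

Cherries are live independently with probability $\theta$. By Hoeffding's inequality, at least $\theta sD/2$ listed pairs lie in live blocks, except with probability $e^{-\theta^2sD/4}\le e^{-KD}/3$. Condition on such an exposure. Then at least $\theta s/4$ nodes of $S^+$ have at least $\theta D/4$ live listed pairs. Call these nodes *rich*.

**Step 3: a union bound.** Fix a bijection $f:S^+\to S^-$. Fix also a labeling $g$ of all nodes that agrees with the known labels outside $S$. Call $g$ *admissible* if any set of at most $\beta q$ labels covers fewer than $\theta D/8$ nodes of each list. If (Spread) and the event of Lemma 2 both occur, then for some $f$ and some admissible $g$ we have

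$$\sum_{y:\,g(y)=j}\big(X_{wy}-X_{f(w)y}\big)=0\qquad\text{for all }w\in S^+\text{ and all labels }j.\tag{3}$$

Expose the inner blocks of the form $\{w,f(w)\}$. Each remaining bit occurs in at most two of the equations (3), with coefficient $\pm1$. Call an equation *heavy* if it contains at least $T=\theta\sqrt D/8$ bits.

Let $w$ be rich. Its equations that are not heavy account for at most $qT/2\le\theta D/16$ live listed pairs. If it had at most $\beta q$ heavy equations, these would account for fewer than $\theta D/8$ more. This is impossible, since $\theta D/16+\theta D/8+1<\theta D/4$. So there are at least $\beta\theta sq/4$ heavy equations in total.

For each bit of an equation, draw an arc to the other equation containing it, or to a sink. Lemma 3 selects at least $\beta\theta sq/24$ equations, each with $T/4$ bits that occur in no other selected equation. Exposing all other bits shows that (3) has probability at most

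$$(2B_0/\sqrt T)^{\beta\theta sq/24}=\exp\big(-\Omega(s\sqrt D\ln D)\big).$$

There are at most $s!\,q^{2s}\le\exp(s(M\sqrt D+\ln D))$ choices of $(f,g)$. As $s\ge\sqrt D$, the sum over them is $\exp(-\Omega(D\ln D))\le e^{-KD}/3$. This completes the proof of Lemma 2. ∎

## C Proofs for Section 3.2

For distinct nodes $u,v$ of a graph $X$, put $S^+_{uv}=N_X(u)\setminus(N_X(v)\cup\{v\})$. Define $S^-_{uv}$ symmetrically, and let $S_{uv}$ be their union. Cancelling common neighbors, and also $u$ against $v$ if they are adjacent, gives

$$\chi^3_X(u)=\chi^3_X(v)\ \Longrightarrow\ S^+_{uv}\text{ and }S^-_{uv}\text{ carry the same multiset of colors }\chi^2_X.\tag{4}$$

In that case the two sets have equal size. Both depend only on the pairs at $u$ and $v$.

### C.1 Proof of Theorem 2

Assume $\eta<1$. Put $z=\eta/8$, choose $\alpha\in(0,1]$ with $\alpha\ln(1/z)\le\eta/8$, and let $D=\lfloor\alpha h\rfloor$. For a probability $a$, write $\rho_a=e^{-H(a)}\in[1/2,1]$. Since $1/\rho_a-1\le2H(a)$,

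$$\rho_a+z(1-\rho_a)\le e^{-(1-2z)H(a)}.\tag{5}$$

Generate $X$ as follows. A pair of probability $a$ is *active* with probability $2\min(a,1-a)\ge1-\rho_a$. An active pair is decided by a fair bit, and an inactive pair takes its more likely value. We bound three kinds of events.

*(i) A given node has fewer than $D+2$ active pairs.* If $Y$ counts these pairs, then (5) gives $\mathbb E z^Y\le e^{-(1-2z)h}$. By Markov's inequality, the event has probability at most $z^{-D-2}e^{-(1-2z)h}\le e^{-(1-\eta/2)h}$.

*(ii) A given pair has $|S_{uv}|<2\sqrt D$.* For $y\ne u,v$, let $a=p_{uy}$ and $b=p_{vy}$. Cauchy–Schwarz for the positive definite matrix below gives

$$\mathbb E\,z^{\mathbf 1[y\in S_{uv}]}=(a,\,1-a)\begin{pmatrix}1&z\\z&1\end{pmatrix}\begin{pmatrix}b\\1-b\end{pmatrix}\le\sqrt{(\rho_a+z(1-\rho_a))(\rho_b+z(1-\rho_b))}.$$

Multiply over $y$ and use (5). The event has probability at most $z^{-2\sqrt D}e^{-(1-2z)(h-\ln2)}\le e^{-(1-\eta/2)h}$.

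*(iii) A given pair has $\chi^3_X(u)=\chi^3_X(v)$, and no event of type (i) or (ii) occurs.* Condition on all pairs at $u$ and $v$, and on the graph $A$ of active pairs on the other nodes. We may assume that $\delta(A)\ge D$ and $|S^+_{uv}|=|S^-_{uv}|\ge\sqrt D$. By (4) and Lemma 2 with $p=1/2$ and $K=4/\alpha$, the probability is at most $e^{-2h}$.

There are $n+2\binom n2=n^2$ events in all, and the theorem follows. ∎

### C.2 Proof of Corollary 1

(1) Apply Theorem 2 to $X=R$, for which $h=\delta(G)H(p)$. By Lemma 1, $C^6$ is injective w.h.p. The output of round 7 lists each color $C^6_v$ together with the colors of its neighbors in $G$, which describes $G$.

(2) Let $Y$ count the pairs of nodes on the side of size $n-\delta$ that have the same neighborhood in $R$. These neighborhoods are independent, with a common distribution $\pi$ satisfying $\sum\pi^2=e^{-\delta H(p)}$. Thus $\mathbb EY=\Omega(n^\varepsilon)$. Since $\sum\pi^3\le(\sum\pi^2)^{3/2}$, we have $\operatorname{Var}Y\le\mathbb EY+O((\mathbb EY)^{3/2})$. So $Y>0$ w.h.p. Swapping such a pair is an automorphism of both $G$ and $R$. ∎

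### C.3 Proof of Theorem 1

**Part (1).** Write $\delta=\delta(G)$. Call distinct nodes $u,v$ *close* if $|S_{uv}|\le2\sqrt\delta$ in the graph $R$.

**Step 1: equal colors force closeness.** Condition on the edges at $u$ and $v$. Apply (4) and Lemma 2 with $A=G-u-v$, $D=\delta-2$ and a large constant $K$. The probability that $\chi^3_R(u)=\chi^3_R(v)$ while $u,v$ are not close is at most $n^{-5}$. By Lemma 1, w.h.p. any two nodes with the same shared color are close.

**Step 2: closeness is rare.** Suppose the edges at up to 36 nodes have been exposed, including $v$ but not $u$. Let $d=\deg_G(u)$. For $u$ to be close to $v$, its unexposed edges must match a fixed pattern with at most $2\sqrt\delta$ errors. As $p\le1/2$, this has probability at most

$$(d+1)^{2\sqrt\delta}(1-p)^{d-36}=e^{-(1-o(1))\kappa d}\le n^{-1/3-\varepsilon+o(1)}.\tag{6}$$

Call a node *light* if its degree is at most $3\ln n/\kappa$. By the middle expression in (6), w.h.p. every node that is close to another is light.

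For fixed $k$, there are at most $n^{1+o(1)}$ connected sets of $k$ light nodes. Exposing their nodes one at a time, we find that w.h.p. none of the following exists.

- **(a)** Disjoint connected light sets $Y,Y'$ with $|Y|=6$ and $|Y'|\le6$, where each node of $Y$ is close to a node of $Y'$. The expected number is at most $n^{2-6(1/3+\varepsilon)+o(1)}$.
- **(b)** An ordered connected light set of at most 36 nodes, three of which are each close to an earlier one. The expected number is at most $n^{1-3(1/3+\varepsilon)+o(1)}$.
- **(c)** A connected set of three light nodes meeting at most ten sampled edges. The expected number is at most $n^{1+o(1)}(1-p)^{3\delta-13}\le n^{-3\varepsilon+o(1)}$.

From now on, assume these conclusions and that $R\ne\emptyset$.

**Step 3: the unresolved components are small.** Let $U$ be the set of nodes whose shared color is not unique. All of them are light. We claim that every component of $G[U]$ has at most five nodes.

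Suppose $Y\subseteq U$ is connected and $|Y|=6$. For each $y\in Y$ choose $y'\ne y$ of the same color. By equitability, a spanning tree of $G[Y]$ has a color-preserving homomorphism into $G$ that sends $y$ to $y'$. Its image $Y_y$ is a connected subset of $U$, and it meets $Y$ because (a) does not occur.

The union of $Y$ and the six sets $Y_y$ is therefore connected and has at most 36 nodes. At least six of its nodes share their color with another of its nodes. So it has at least three more nodes than colors, which gives (b). This proves the claim.

**Step 4: the output determines the components.** Let $\mathrm{DSS}(G',R')=\mathrm{DSS}(G,R)$, and define $U'$ in $G'$ in the same way. The shared colors have the same multiplicities and neighbor counts in both graphs. These determine all edges at uniquely colored nodes. It remains to find a color-preserving isomorphism from $G[U]$ to $G'[U']$.

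Let $Z$ be a component of $G[U]$. Let $Z'$ be any component of $G[U]$ or $G'[U']$ that has a color in common with $Z$. By equitability they have the same set of colors. We show that they are isomorphic as colored graphs. If $|Z|\le2$, this is immediate from the neighbor counts.

Otherwise $Z$ has three to five nodes, and hence at most ten edges. Since (c) does not occur, some $e\in R$ joins a node $x\in Z$ to a uniquely colored node. Choose $x'\in Z'$ with $C_{x'}=C_x$, and a sampled edge $e'$ with $c_{x',e'}=c_{x,e}$. By Lemma 1, $e'$ joins $x'$ to a uniquely colored node.

The colors $c_{\cdot,e}$ on $Z$ and $c_{\cdot,e'}$ on $Z'$ refine the shared colors and are equitable on the disjoint union of $Z$ and $Z'$. The color of $x$ occurs exactly once on each side. Counting edges between color classes and using connectivity, we see that every color has the same multiplicity on both sides.

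The classes of $Z$ with more than one node contain at most four nodes in total. So there is at most one such class, or there are two of size two. A regular graph on at most four nodes is determined by its order and degree. Two classes of size two are joined by no edges, all edges or a perfect matching. In each case the neighbor counts determine the colored graph, so $Z\cong Z'$.

Finally, equal color multiplicities force the same number of components of each type in $G[U]$ and $G'[U']$. Hence $G\cong G'$.

**Part (2).** Choose $k\in\{\delta,\delta+1,\delta+2\}$ with $3\mid n-k$. Take $(n-k)/3$ disjoint triangles and add $k$ nodes adjacent to everything. Each triangle meets $3k+3$ edges, and these edge sets are disjoint. Each set avoids $R$ with probability $\Omega(n^{-1+3\varepsilon})$. So at least two do, except with probability $\exp(-\Omega(n^{3\varepsilon}))$.

Replace two such triangles by a hexagon on the same nodes, obtaining $G'\not\cong G$. By induction on $t$, each $c^t_{v,e}$ is the same in $(G,R)$ and $(G',R)$, and for each $e$ it is constant on these six nodes. The outputs therefore agree. ∎

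### C.4 Samples of prescribed size

A uniform sample of $\lfloor(m+1)p\rfloor$ edges is an independent sample conditioned on the event $\mathcal E$ that $|R|$ takes this value, which is its mode. Thus $\Pr[\mathcal E]\ge1/(m+1)\ge n^{-2}$. Chebyshev's inequality also gives $\Pr[\mathcal E]=\Omega((mp)^{-1/2})$.

Call an event *local* if it depends only on the randomness at the edges of 36 given nodes. Each degree is less than $n\le2m/\delta$, so for large $\delta$ these are at most half of the edges. The number of other sampled edges is independent of the event and has atoms $O((mp)^{-1/2})$. Conditioning on $\mathcal E$ therefore multiplies the probability of a local event by $O(1)$.

Events (i) and (ii) of C.1 and the events in Step 2 of C.3 are local. The other failure probabilities are $e^{-2h}\le n^{-4}$, $n^{-5}$ and $\exp(-\Omega(n^{3\varepsilon}))$. Since $h\ge(2+\varepsilon)\ln n$ in Corollary 1(1), each union bound still tends to zero after multiplication by $n^2$. So Theorem 1 and Corollary 1(1) carry over.

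## D Proofs for Section 3.3

For a connected graph $F$, let $\Phi(F)$ be the largest sum of node depths in a rooted spanning tree. Encoding a graph relative to a depth-first tree is a classical idea in logic (Courcelle, 1995). The difficulty here is that the sample does not mark the root.

We use two standard facts (see Immerman and Lander, 1990). First, WL distinguishes a tree from every other graph. Second, if a coloring is equitable on the disjoint union of two trees, then any two equally colored roots, one in each tree, are related by a color-preserving isomorphism.

**Lemma 4.** Let $F,F'$ be connected graphs with at least one edge, and with spanning trees $T,T'$. Suppose $T$ has depth sum $\Phi(F)\ge\Phi(F')$ at some root $r$. If $\mathrm{DSS}(F,T)=\mathrm{DSS}(F',T')$, then $F\cong F'$.

*Proof.* By Lemma 1 and the second fact, we may assume that $T'=T$ and that the shared colors agree. The color classes are then the orbits of the group $\Gamma$ of color-preserving automorphisms of $T$. Let $O$ be the class of $r$.

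**Step 1: depth-first structure.** For every $x\in O$ and every edge $ab$ of $F$ or $F'$,

$$\text{the node of the }T\text{-path from }a\text{ to }b\text{ nearest to }x\text{ is }a\text{ or }b.\tag{7}$$

Otherwise, with root $x$, neither end is an ancestor of the other. Say $a$ is no deeper than $b$. Reattaching $a$ and its subtree below $b$ gives a depth sum above $\Phi(F)\ge\Phi(F')$, a contradiction.

**Step 2: a canonical root.** Let $Q$ be the smallest subtree containing $O$. Its leaves lie in $O$. Its center $z$, which is a node or the midpoint of an edge, is fixed by $\Gamma$. Root $T$ at $z$, so that colors determine depth. Call an edge of $F$ or $F'$ *vertical* if one end is an ancestor of the other, and *crossing* otherwise.

Suppose $ab$ is crossing. Then the point of the $a$–$b$ path nearest to $z$ is interior to it. If all of $O$ were nearest to the same end, then so would be all of $Q$, including $z$. Hence both ends occur in (7), and the path lies in $Q$. By (7), $Q$ does not branch at an interior node of the path. So $z$ lies on the path and has exactly two branches in $Q$. Both contain nodes of $O$, so some $g\in\Gamma$ exchanges them.

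Follow these branches from $z$ up to and including the first nodes whose degree in $Q$ is not two. Call the nodes met $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$, and let $\Sigma$ be their union. Each $\{a_i,b_i\}$ is a color class, and every crossing edge lies inside $\Sigma$. If there is no crossing edge, put $\Sigma=\emptyset$.

**Step 3: edges not inside $\Sigma$.** Such an edge is vertical. Let $y$ be its deeper end. If $y\notin\Sigma$, all shallower neighbors of $y$ are its ancestors. The ancestors have distinct colors, so $C_y$ determines which are neighbors. If $y\in\Sigma$, the other end is $z$, whose color is unique. Thus these edges form the same $\Gamma$-invariant graph $F_0$ in $F$ and in $F'$. If $\Sigma=\emptyset$ we are done.

Let $W_i$ consist of the nodes whose nearest node on the $a_\ell$–$b_\ell$ path is $a_i$ or $b_i$. We claim that an edge of $F_0$ leaving a set $W_i$ must end at $z$. Otherwise, up to symmetry, some edge joins a descendant $y\in W_i\setminus\Sigma$ of $a_i$ to $a_j$ with $j<i$. The node $a_i$ is interior to the $y$–$a_j$ path. It either belongs to $O$ or has a child in $Q$ off this path. Both cases contradict (7).

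So the map that equals $g$ on $W_i$ and the identity elsewhere is an automorphism of $F_0$. Every color-preserving permutation of $\Sigma$ therefore extends to an automorphism of $F_0$. It suffices to find a color-preserving isomorphism from $F[\Sigma]$ to $F'[\Sigma]$.

**Step 4: edges inside $\Sigma$.** The shared colors determine whether $a_ib_i$ is an edge. They also determine whether two classes are joined by no edges, all edges or a perfect matching. Link $i$ and $j$ in the last case. We may choose the isomorphism separately on each component $I$ of these links, and only $|I|\ge2$ needs attention.

Take $i\in I$ and a tree edge $e=a_ia_{i\pm1}$. Some $e'\in T$ has the same subgraph color in $F'$ as $e$ has in $F$. The ends of $e$ have different shared colors, so by Lemma 1 both have unique colors under $c_{\cdot,e}$. The same holds for $e'$. The two colorings thus remain jointly equitable when $e$ and $e'$ are restored.

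Uniqueness of colors spreads along perfect matchings, so every node in the classes of $I$ has a unique color. Matching equal colors gives the required isomorphism on these classes. ∎

*Proof of Theorem 3.* Suppose the distributions agree. The probability of the empty bag determines $m$, and any other output determines $n$.

The output also determines whether $R$ is a spanning tree of a component $F$ of the input. Indeed, by Lemma 1 and the first fact above, it tells whether $R$ forms a tree on the nodes it touches. It also tells whether an edge of the input leaves these nodes. When $R$ is such a tree, discarding the colors of untouched nodes yields $\mathrm{DSS}(F,R)$.

If $G\not\cong G'$, some connected graph with an edge has different multiplicities $\mu$ and $\mu'$ as a component of $G$ and of $G'$. Choose such a graph $F$ with $\Phi(F)$ maximum, and let $T$ attain $\Phi(F)$. For a connected graph $F'$, let $\nu(F')$ count its spanning trees $T'$ with $\mathrm{DSS}(F',T')=\mathrm{DSS}(F,T)$.

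Consider the event that the sample is a spanning tree of a component and yields $\mathrm{DSS}(F,T)$. With $k=|E(T)|$, its probabilities on $G$ and $G'$ differ by

$$p^k(1-p)^{m-k}\sum_{F'}\big(\mu(F')-\mu'(F')\big)\,\nu(F').$$

A nonzero term has $\Phi(F')\le\Phi(F)$, so $F'\cong F$ by Lemma 4. The term of $F$ itself is nonzero. The two probabilities therefore differ, a contradiction. ∎
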